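# An $\Omega(n^3/\log n)$ Lower Bound for Partially Dynamic Büchi Games with $O(n)$ Words of Working Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Henzinger reduced the time for solving a Büchi game with $n$ vertices and $m$ edges from $\widetilde O(n\cdot m)$ to $O(n^2)$. Their algorithms for maintaining the winning set under deletions, or under insertions, of player-1 edges still take total time $O(n\cdot m)$. We show that on dense graphs this bound cannot be improved by a polynomial factor without polynomially more memory. We consider algorithms that have read-only access to the adjacency matrix and the sorted adjacency lists of the current graph, and that keep $S$ bits between updates, where $n\log n\le S\le cn^2$ for a small constant $c$. We prove that the total update time is (1) $\Omega(n^4/S)$ under deletions and (2) $\Omega(n^5/S^2)$ under insertions. The second bound also holds for the maximal end-component decomposition. The bounds rest on no hardness hypothesis, and they hold for randomized algorithms against an oblivious adversary. Both $O(n\cdot m)$ algorithms can be implemented with $O(n)$ words, so for this amount of memory they are optimal on dense graphs up to a factor $O(\log n)$. If only accesses to the graph are counted, then the trade-off for deletions is tight up to a factor $O(\log^2 n)$.

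## 1 Introduction

A *game graph* is a directed graph $(V,E)$ whose vertices are divided between two players. Let $n=|V|$ and $m=|E|$. A token moves through the graph forever, and the owner of the current vertex chooses the next edge. In a *Büchi game* player 1 wants the token to visit a given set $B\subseteq V$ infinitely often. The vertices from which player 1 can enforce this form the *winning set*. In the *decremental* problem the winning set must be maintained while edges leaving player-1 vertices are deleted. In the *incremental* problem such edges are inserted. The two problems model a designer who removes choices from a reactive system, or adds choices to it, while the environment stays fixed.

Chatterjee and Henzinger [9] solved the static problem in time $O(n^2)$. For both dynamic problems they obtained total time $O(n\cdot m)$, using the progress measures of Jurdziński [15] to generalize the Even–Shiloach algorithm [12]. On dense graphs this leaves a factor $n$ between the static and the dynamic bounds. For related problems such gaps have since been closed: decremental single-source reachability [5] and the decremental maximal end-component decomposition [8] take near-linear expected total time. Conditional lower bounds are known for static games with many Büchi sets [7]. For the two dynamic problems above we know of no published lower bound on the total time beyond the size of the input.

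Polynomial lower bounds for dynamic problems are usually derived from hardness hypotheses [1, 10, 14], some of which have recently been refuted [2]. Unconditional polynomial bounds are beyond current techniques for general data structures. They become possible when the input is read-only and the additional memory is bounded. For static data structures this is the *systematic* model [6, 13, 16]. Aryanfard, Henzinger, Kuszmaul, Nogler and Vassilevska Williams [3] recently introduced a bounded-space model for dynamic graphs. They show, among other results, that fully dynamic $s$–$t$ connectivity needs $\Omega(n^2/S)$ amortized adjacency probes per update when the memory of $S$ bits is at most a small constant times $n$. We work in a model of this kind, but with superlinear memory and with access to adjacency lists as well.

**Our contributions.** In all results the current graph is read-only, and the algorithm keeps at most $S$ bits between updates. The lower bounds assume $n\log n\le S\le cn^2$. They hold for randomized algorithms with bounded error, even if the initialization is free and only the winner at one fixed vertex is reported.

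1. The decremental problem requires total time $\Omega(n^4/S)$ on graphs with $\Theta(n^2)$ edges (Theorem 4.1). Hence total time $O(n^{3-\delta})$, for $0<\delta\le1$, requires $\Omega(n^{1+\delta})$ bits. In particular, matching the static $O(n^2)$ bound requires memory proportional to the whole adjacency matrix.
2. The incremental problem requires total time $\Omega(n^5/S^2)$ on graphs with $\Theta(n^2)$ edges (Theorem 4.2). The same bound holds for the maximal end-component decomposition and for almost-sure Büchi objectives in Markov decision processes (Theorem 4.3).
3. Both problems can be solved with $S$ bits and an expected number of $O(n^4\log^2 n/S)$ accesses to the graph, for every $S$ between a large constant times $n\log n$ and $n^2$ (Theorem 5.2). Thus the first trade-off is tight up to $O(\log^2 n)$ as a bound on accesses. This algorithm does not improve the running time.

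As described in [9], the dynamic algorithms store lists of edges, but counters suffice (Theorem 5.1). Therefore, among algorithms with $O(n)$ words of $O(\log n)$ bits, the best total time for either problem lies between $\Omega(n^3/\log n)$ and $O(n^3)$. Our lower bounds do not cover algorithms that keep a private copy of the graph, and they do not match $O(n\cdot m)$ on sparse graphs.

The proofs rest on two ideas.

(1) As in [1, 14], we encode a Boolean matrix $M$ in the graph and use updates to ask whether a submatrix contains a 1. The obstacle is monotonicity. Under deletions a vertex that leaves the winning set never returns, so one negative answer destroys the gadget. Undoing the updates, as in [1], gives only a worst-case bound per operation. We construct games in which a *positive* answer does almost no damage. In the decremental game it uses up one row and one column of $M$, so $\Omega(n)$ positive queries can be asked in succession.

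(2) On such a sequence the winning set never changes, so the answers carry no information. We use the cost of a query as the signal instead. We ask expensive positive queries until none is left, in the familiar manner of passing from amortized to worst-case cost. From then on every positive query is cheap, so a query that runs for too long can be declared negative. The memory of the algorithm at that moment is a systematic data structure for $M$.

It remains to bound such data structures. Chakraborty, Kamma and Larsen [6] show that $r$ extra bits and $t$ probes must satisfy $t\cdot r=\Omega(n^3)$ for computing a whole Boolean matrix–vector product. For the one-bit Boolean queries that arise here they derive $t\cdot r=\Omega(n^2)$, which is too weak for us. We therefore include a proof of the bound we need. It hides ones at random positions, as in [6], and then applies the information argument of Bar-Yossef, Jayram, Kumar and Sivakumar [4] for set disjointness.

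Section 2 fixes the notation and the model. Section 3 reduces matrix queries to dynamic algorithms, and Section 4 constructs the games. Section 5 proves the upper bounds.

## 2 Definitions

Logarithms have base 2, and $[N]=\{1,\dots,N\}$.

**Game graphs.** A game graph is $G=((V,E),(V_1,V_2))$, where $V_1$ and $V_2$ partition $V$ and player $\ell$ moves at the vertices of $V_\ell$. We write $\mathsf{Out}(u)$ and $\mathsf{In}(u)$ for the successors and predecessors of $u$. Every vertex has a successor at all times. Given $B\subseteq V$, a vertex is *winning* if player 1 can force infinitely many visits to $B$ from it.

*Closed sets and attractors.* A set $U$ is *closed for player $\ell$* if every vertex of player $\ell$ in $U$ has all its successors in $U$, and every other vertex in $U$ has some successor in $U$. The opponent of player $\ell$ can then keep the token in $U$ forever. The *attractor* $Attr_\ell(U)$ is the least superset of $U$ that contains every player-$\ell$ vertex with some successor in it and every other vertex with all successors in it. It is the set from which player $\ell$ can force a visit to $U$, and its complement is closed for player $\ell$.

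*Updates.* An update deletes or inserts one edge $(u,v)$ with $u\in V_1$. An update sequence consists only of deletions or only of insertions. Deletions can only shrink the winning set, and insertions can only enlarge it. A sequence is *quiet* if the winning set does not change during it.

**The model.** The vertices are numbered $1,\dots,n$. The algorithm has free access to $V_1$, $V_2$, $B$ and a distinguished vertex $z$. It accesses the current edge set by *probes*. A probe returns one of the following:

1. whether a given pair $(u,v)$ is an edge;
2. the size of $\mathsf{Out}(u)$ or of $\mathsf{In}(u)$;
3. the $k$-th smallest element of $\mathsf{Out}(u)$ or of $\mathsf{In}(u)$.

The algorithm is told each update. After the initialization and after each update it makes probes and reports whether $z$ is winning. It has *space* $S$ if the state that it carries from one update to the next, including its latest answer, fits in $S$ bits.

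A randomized algorithm is a probability distribution over deterministic ones, and we call the random choice its *coins*. It is *correct* if, for every initial graph and update sequence fixed in advance, each single answer is right with probability at least $2/3$. Its *cost* on a sequence is the expected number of probes made after the initialization. The cost is a lower bound on the expected total update time. In the lower bounds, all other computation and all memory used within an update are free.

## 3 From Dynamic Algorithms to Matrix Queries

Throughout this section $\varepsilon=10^{-5}$. The numbers $N\ge1/\varepsilon$ and $K$ are powers of two with $\log N\le K\le N$, and $L=N/K$. We divide the rows of a matrix $M\in\{0,1\}^{N\times N}$ into *blocks* $I_1,\dots,I_K$ of $L$ rows each. The matrix is *sparse* if every row contains at most $6K$ ones.

**3.1 Block queries.** An *$(r,q)$-scheme* consists of an encoder and a decoder that share random coins. The encoder maps $M$ to an *advice* string of $r$ bits. The decoder receives the advice and sets $J_1,\dots,J_K\subseteq[N]$. It adaptively reads at most $q$ entries of $M$ and outputs bits $o_1,\dots,o_K$. For every sparse $M$, all $J_1,\dots,J_K$ and every $b\in[K]$ we require:

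- if $M$ has no 1 in $I_b\times J_b$, then $\Pr[o_b=1]\le1/3$;
- if $M$ has a 1 in $I_b\times J_b$, then $\Pr[o_b=1]\ge3/5$.

On other matrices the outputs are arbitrary, and the decoder is stopped after $q$ reads.

**Slots and sites.** For $e=(b,j)\in[K]\times[N]$, the *slot* $e$ is the set of $L$ cells $I_b\times\{j\}$. In every slot we choose one cell $p_e$, its *site*, uniformly and independently. A *test* asks whether a given cell is a site. We first show that short advice does not help to find many sites.

LEMMA 3.1. *Suppose a deterministic procedure receives $r$ bits that depend arbitrarily on the sites, and then makes at most $q$ tests. The expected number of sites it finds is at most $r+5q/L$.*

*Proof.* We may assume that no cell is tested twice. Call a test *early* if fewer than $L/2$ cells of its slot were tested before it. At most $2q/L$ slots receive a test that is not early, so such tests find at most $2q/L$ sites.

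For a fixed string $a\in\{0,1\}^r$, let $Z_a$ be the number of successful early tests when the procedure is run with $a$. Given all previous outcomes, an early test succeeds with probability at most $2/L$. Hence $\mathbb E[2^{Z_a}]\le(1+2/L)^q\le2^{3q/L}$. The number $Z$ of successful early tests with the actual advice satisfies $2^Z\le\sum_a2^{Z_a}$. By Jensen's inequality, $\mathbb E[Z]\le r+3q/L$. ∎

We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information and $H_2$ for the binary entropy function. The Hellinger distance $\mathsf h$ between two distributions is given by $\mathsf h^2(P,Q)=1-\sum_\gamma\sqrt{P(\gamma)Q(\gamma)}$.

**Fact 1** (see [4]).
1. The distance $\mathsf h$ is a metric, and the total variation distance between $P$ and $Q$ is at most $\sqrt2\,\mathsf h(P,Q)$.
2. If $A$ is a uniform bit and $\Gamma$ has distribution $P_a$ given $A=a$, then $\mathbb I(A;\Gamma)\ge\mathsf h^2(P_0,P_1)$.

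LEMMA 3.2. *There is no $(r,q)$-scheme with $r\le\varepsilon KN$ and $q\le\varepsilon N^2$.*

*Proof.* Suppose there is one. Given $X,Y\in\{0,1\}^{[K]\times[N]}$, we run it on the following input. The matrix $M$ has the value $X_e$ at each site $p_e$ and is zero elsewhere, and $J_b=\{j\mid Y_{(b,j)}=1\}$. Then $M$ has a 1 in $I_b\times J_b$ if and only if $X_e=Y_e=1$ for some slot $e$ of block $b$.

A given row contains at least $6K$ sites with probability at most $\binom N{6K}L^{-6K}\le2^{-6K}\le N^{-6}$. So for every $X$, the matrix is sparse with probability at least $1-N^{-5}$.

Let $\omega$ consist of the sites and the coins. Put $\xi_e=X_e$ if the decoder reads $p_e$, and $\xi_e=*$ otherwise. Let $\Pi=(a,\xi,o)$ consist of the advice, the vector $\xi$ and the output, and let $\Gamma=(\omega,\Pi)$.

*Product structure.* Fix $\omega$. Then $\Pi$ takes a given value $(a,\xi,o)$ if and only if both of the following hold:

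- (i) the advice for $M$ is $a$, and $X_e=\xi_e$ whenever $\xi_e\ne*$;
- (ii) when the decoder is run on $a,J_1,\dots,J_K$, and its reads are answered by $\xi$ on the sites and by 0 elsewhere, the sites it reads are exactly those with $\xi_e\neq*$, and it outputs $o$.

Condition (i) does not involve $Y$, and condition (ii) does not involve $X$. Hence there are nonnegative functions $\alpha_\gamma,\beta_\gamma$ with
$$\Pr[\Gamma=\gamma\mid X,Y]=\alpha_\gamma(X)\,\beta_\gamma(Y).\tag{1}$$

We now draw $X$ and $Y$ as in [4], independently of $\omega$. For each slot $e$ independently, choose $D_e\in\{1,2\}$ uniformly. If $D_e=1$, then $X_e$ is a uniform bit and $Y_e=0$. If $D_e=2$, then $X_e=0$ and $Y_e$ is a uniform bit. We bound $\mathbb I(X,Y;\Gamma\mid D)$ from both sides.

*Upper bound.* For fixed $X$, $Y$ and coins, a read can be simulated by a test. By Lemma 3.1 the expected number of slots with $\xi_e\ne*$ is at most $r+5q/L\le6\varepsilon KN$. If $\eta_e=\Pr[\xi_e\ne*]$, then $\mathbb H(\xi_e)\le H_2(\eta_e)+\eta_e$. Since $\omega$ is independent of $(X,Y,D)$ and $H_2$ is concave,
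$$\mathbb I(X,Y;\Gamma\mid D)\le\mathbb H(\Pi)\le r+K+KN\big(H_2(6\varepsilon)+6\varepsilon\big)\le KN\big(H_2(6\varepsilon)+8\varepsilon\big)<\frac{KN}{200}.$$

*Lower bound.* Given $D$, the pairs $(X_e,Y_e)$ are independent. Therefore
$$\mathbb I(X,Y;\Gamma\mid D)\ge\sum_e\mathbb I(X_e,Y_e;\Gamma\mid D).$$
Fix $e=(b,j)$ and the values of $D$ at all other slots. For $s,t\in\{0,1\}$ let $P_{st}$ be the distribution of $\Gamma$ when $X_e=s$, $Y_e=t$, and the other coordinates are drawn given these values of $D$.

The other coordinates of $X$ are then independent of those of $Y$. By (1) we can write $P_{st}(\gamma)=\alpha'_s(\gamma)\beta'_t(\gamma)$, and so $\mathsf h(P_{10},P_{01})=\mathsf h(P_{00},P_{11})$.

No slot $e'\ne e$ has $X_{e'}=Y_{e'}=1$. Thus the event $o_b=1$ has probability at most $1/3+N^{-5}$ under $P_{00}$ and at least $3/5-N^{-5}$ under $P_{11}$. The difference is at least $1/5$, so $\mathsf h^2(P_{00},P_{11})\ge1/50$. Averaging over $D_e$ and using Fact 1, the information between $(X_e,Y_e)$ and $\Gamma$ is at least
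$$\tfrac12\mathsf h^2(P_{00},P_{10})+\tfrac12\mathsf h^2(P_{00},P_{01})\ge\tfrac14\mathsf h^2(P_{10},P_{01})\ge\tfrac1{200}.$$
Summing over the $KN$ slots contradicts the upper bound. ∎

**3.2 Encodings.** We next state what we need from a game construction. Informally, the game answers a series of submatrix queries, and after each positive query it retains only one cell that contains a 1.

**Histories and queries.** Fix integers $R,\lambda\ge1$ and a sparse matrix $M$. Histories are sequences of cells $\sigma=((i_1,j_1),\dots,(i_s,j_s))$ with $s\le R$, defined inductively. The empty sequence is a history. A row is *free* at $\sigma$ if it is not among $i_1,\dots,i_s$. Each construction specifies which columns are free. For $s<R$, a *query* at $\sigma$ is a pair $(I,J)$ of a set of free rows and a set of free columns. A *witness* of the query is a cell $(i,j)\in I\times J$ with $M_{ij}=1$. The query is *positive* if it has a witness and *negative* otherwise. Appending a witness to $\sigma$ gives a history $\sigma\cdot(i,j)$.

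An *encoding with $R$ rounds and loss $\lambda$* assigns, for every sparse $M$, a game graph $G(M,\sigma)$ to each history and a game graph $G(M,\sigma,I,J)$ to each query. All these graphs have the same $V_1$, $V_2$, $B$ and $z$. The following conditions must hold, with the updates being all deletions or all insertions.

- **(E1)** $G(M,\sigma,I,J)$ is obtained from $G(M,\sigma)$ by a list of updates that depends only on $\sigma$, $I$ and $J$. For every witness $(i,j)$, further updates lead from $G(M,\sigma,I,J)$ to $G(M,\sigma\cdot(i,j))$.
- **(E2)** For fixed $M$, all graphs $G(M,\sigma)$ have the same winning set. The winner at $z$ in $G(M,\sigma,I,J)$ determines whether the query is positive, by one fixed rule.
- **(E3)** While the updates of a query are applied, every probe can be answered from $\sigma$, $I$, $J$ and at most one entry of $M$.
- **(E4)** At most $\lambda s$ columns are not free at $\sigma$. They are determined by $\sigma$ and the rows $i_1,\dots,i_s$ of $M$.

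Fix an encoding. Fix also a correct algorithm that has space $S$ and cost at most $T$ on every quiet sequence.

LEMMA 3.3. *For every sparse $M$ there are a history $\sigma$ of length less than $R$ and an update sequence from $G(M,\emptyset)$ to $G(M,\sigma)$, both independent of the coins, with the following property. If this sequence is followed by the updates of any positive query at $\sigma$, then the expected number of probes during that query is at most $T/R$.*

*Proof.* Start with the empty history and the empty sequence. As long as the history has length less than $R$ and some positive query violates the property, append the updates of that query. Then choose a witness $(i,j)$ and append the updates that lead to $G(M,\sigma\cdot(i,j))$. These choices depend only on expectations, not on the coins.

By (E2) and the monotonicity of the winning set, the sequence remains quiet. If $R$ queries were appended, then by linearity of expectation its cost would exceed $T$. So the process stops earlier. ∎

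LEMMA 3.4. *If $S+N\log N\le\varepsilon KN$ and $4\lambda R\le\varepsilon N$, then $T>\varepsilon RN^2/(30K)$.*

*Proof.* We construct a scheme whose coins are those of the algorithm. The encoder runs the algorithm on the sequence of Lemma 3.3. The advice consists of the resulting state and the history $\sigma$. Since $R\le N/4$, it fits in $S+N\log N$ bits.

The decoder first reads all rows that are not free. By (E4) it then knows the columns that are not free, and it reads these as well. This takes at most $2\lambda RN\le\varepsilon N^2/2$ reads. It then handles each $b\in[K]$ as follows.

1. If one of these rows and columns has a 1 in $I_b\times J_b$, set $o_b=1$.
2. Otherwise let $I$ be the free rows of $I_b$ and $J$ the free columns of $J_b$. Restart the algorithm from the stored state and feed it the updates of the query $(I,J)$. This is possible by (E1) and (E3). Abort if it attempts more than $15T/R$ probes. Set $o_b=1$ if and only if it finishes and its answer indicates a positive query.

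Suppose that $M$ has no 1 in $I_b\times J_b$. Then the query is negative. The simulated update sequence does not depend on the coins, so $\Pr[o_b=1]\le1/3$.

Suppose that $M$ has a 1 there. Then either Step 1 applies or the query is positive. In the second case the simulation is aborted with probability at most $1/15$, by Lemma 3.3 and Markov's inequality. Hence $\Pr[o_b=1]\ge2/3-1/15=3/5$.

We have obtained a scheme with $r\le\varepsilon KN$ and $q\le\varepsilon N^2/2+15KT/R$. By Lemma 3.2 the last expression exceeds $\varepsilon N^2$, which is the claim. ∎

## 4 Decremental and Incremental Lower Bounds

We now construct one encoding that uses deletions and one that uses insertions.

**Parameters.** Let $n$ be large and $n\log n\le S\le cn^2$. Let $N$ be the largest power of two with $12N\le n$, and let $K$ be the smallest power of two with $K\ge2S/(\varepsilon N)$. Then
$$N=\Theta(n),\qquad K=\Theta(S/n),\qquad K\ge\log N,\qquad S+N\log N\le\varepsilon KN.$$
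We choose the constant $c>0$ so small that $K\le\varepsilon N/24$.

**Switches.** Both games have vertices $x_i,x'_i$ for each row $i$ and $y_j,y'_j$ for each column $j$. The two vertices of each pair receive consecutive numbers. The *switch* of the cell $(i,j)$ consists of two edges:
$$y_j\to x_i,\ \ y'_j\to x'_i\quad\text{if }M_{ij}=1;\qquad\qquad y_j\to x'_i,\ \ y'_j\to x_i\quad\text{if }M_{ij}=0.$$
In both cases the switch contributes one element to each of $\mathsf{Out}(y_j)$, $\mathsf{Out}(y'_j)$, $\mathsf{In}(x_i)$ and $\mathsf{In}(x'_i)$. When a switch is present, no other edge will join its two pairs. So the position of this element in the sorted list does not depend on $M_{ij}$. The set of switches present, and all other edges, will depend only on $\sigma$, $I$ and $J$. Hence both constructions satisfy (E3).

**4.1 The decremental lower bound.** Let $R=\lfloor\varepsilon N/4\rfloor$ and $\lambda=1$. A column is free if it is not among $j_1,\dots,j_s$, so (E4) holds.

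**Informal description.** Player 2 owns a path $g_R,\dots,g_1$ that leads to the only Büchi vertex $g_0$. At $g_t$ player 2 may either proceed or challenge player 1 to find a route through the matrix. The $t$-th query restricts the routes for this challenge. If one route survives, we keep it and delete the others. The rest of the matrix stays winning through its edges to the vertices of later rounds.

**The game.** Besides the switch vertices there are vertices $g_0,\dots,g_R$ and $h_1,\dots,h_R$. We set $V_2=\{g_1,\dots,g_R\}$, $B=\{g_0\}$ and $z=g_R$. We add further player-1 vertices to reach exactly $n$ vertices. For a history $\sigma$ of length $s$, the graph $G(M,\sigma)$ has the following edges.

1. The loop at $g_0$; the edges $g_t\to g_{t-1}$ and $g_t\to h_t$ for $t\in[R]$; and an edge to $g_R$ from every player-1 vertex other than $g_0$.
2. For $1\le t\le s$, the path $h_t\to y_{j_t}\to x_{i_t}\to g_{t-1}$.
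3. For $s<t\le R$ and all $i,j\in[N]$, the edges $h_t\to y_j$ and $x_i\to g_{t-1}$.
4. The switch of every cell in a free row.

The query $(I,J)$ deletes, in a fixed order, the edges $x_i\to g_s$ with $i\notin I$ and the edges $h_{s+1}\to y_j$ with $j\notin J$.

LEMMA 4.1. *These graphs form an encoding with $R$ rounds and loss 1 whose updates are deletions.*

*Proof.* It remains to check (E1) and (E2).

*Condition (E1).* If $(i,j)$ is a witness, then the path $h_{s+1}\to y_j\to x_i\to g_s$ survives the query. So $G(M,\sigma\cdot(i,j))$ is a subgraph of $G(M,\sigma,I,J)$. The edges of player 2 are the same in all the graphs.

*The graphs $G(M,\sigma)$.* Let $s\ge1$. We show by induction on $t$ that $g_t\in Attr_1(\{g_0\})$. For $1\le t\le s$, the path in item 2 puts $y_{j_t}$ and $h_t$ in the attractor, and so both successors of $g_t$ are in it. For $t>s$ the same holds because $h_t$ has an edge to $y_{j_1}$. All remaining vertices have an edge to $g_R$. Hence the winning set is $V$. If a nonempty history exists at all, then by monotonicity $G(M,\emptyset)$ also has winning set $V$.

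*Positive queries.* The graph $G(M,\sigma,I,J)$ contains $G(M,\sigma\cdot(i,j))$ for a witness $(i,j)$. So $z$ is winning.

*Negative queries.* Consider the set
$$U=\{g_{s+1},\dots,g_R,\,h_{s+1}\}\cup\{y_j\mid j\in J\}\cup\{x_i\mid i\text{ free},\ i\notin I\}\cup\{x'_i\mid i\in[N]\}.$$
Player 2 can stay in $U$ by moving from $g_{s+1}$ to $h_{s+1}$, and from $g_t$ to $g_{t-1}$ for $t>s+1$. Apart from $g_R\in U$, the player-1 vertices of $U$ have the following successors.

- The vertex $h_{s+1}$ has the successors $y_j$ with $j\in J$.
- A vertex $y_j$ with $j\in J$ lies on no path of item 2, since $j$ is free. Its successors are vertices $x'_i$, and vertices $x_i$ with $i$ free and $M_{ij}=1$. The latter have $i\notin I$, since the query is negative.
- A vertex $x_i$ with $i$ free and $i\notin I$ has only successors $g_t$ with $t\ge s+1$.
- A vertex $x'_i$ has no further successor.

Thus $U$ is closed for player 1. It contains $z$ and not $g_0$, so $z$ is not winning. ∎

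Lemma 3.4 gives $T=\Omega(RN^2/K)=\Omega(n^4/S)$, and we obtain the following theorem.

THEOREM 4.1. *There is a constant $c>0$ such that the following holds for $n\log n\le S\le cn^2$. For every correct randomized decremental algorithm for Büchi games with space $S$, there are a game graph with $n$ vertices and $\Theta(n^2)$ edges and a quiet sequence of player-1 edge deletions on which the algorithm has cost $\Omega(n^4/S)$.*

Since $g_0$ is absorbing, the theorem holds already for reachability games. Player 2 owns only one path of vertices of outdegree two.

**4.2 The incremental lower bound.** Let $\lambda=6K$ and $R=\lfloor\varepsilon N/(24K)\rfloor\ge1$. Note that $R\log N\le N$. A column is now free if it has no 1 in any of the rows $i_1,\dots,i_s$. As $M$ is sparse, (E4) holds. The columns $j_1,\dots,j_s$ are distinct and not free.

**Informal description.** The players exchange roles. There is a sink $\bot$ that player 1 must avoid, and player 2 uses the matrix to reach it. We cannot delete an edge of player 2. Instead we disable a row or a column for one round by giving player 1 an edge back to the start of that round. To withdraw the column of a witness, we let player 2 choose columns through a binary tree, and we make a new version of the tree in each round by path copying [11].

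**The game.** The vertex $\bot$ has only a loop, and $B=V\setminus\{\bot\}$. We say that a vertex is *lost* if it lies in $Attr_2(\{\bot\})$. The winning vertices are exactly those that are not lost. The vertices $y_j,y'_j$ belong to player 2. The vertices $\bot$, $z$, $x_i$, $x'_i$, and one further vertex $w_j$ for each column belong to player 1.

There are also $2N$ *forks*. A fork consists of a player-2 vertex, its *center*, with edges to two player-1 vertices, its *prongs*. Each prong has an edge to $\bot$. To *wire* a fork to vertices $u$ and $v$ means to insert an edge from the first prong to $u$ and an edge from the second prong to $v$. The center is then lost if and only if $u$ or $v$ is lost. So far there are $11N+2\le n$ vertices. We fill up with player-1 vertices whose only edge leads to $\bot$.

A history of length $s$ determines binary trees $\mathcal T_1,\dots,\mathcal T_{s+1}$, which may share subtrees. Their inner nodes are forks, each wired to its two children. The tree $\mathcal T_1$ is complete and has the leaves $w_1,\dots,w_N$. To obtain $\mathcal T_{t+1}$ from $\mathcal T_t$, we omit the leaf $w_{j_t}$, put its sibling in the place of its parent, and replace all higher ancestors by unused forks. No earlier wiring is changed. Each step uses at most $\log N$ new forks, so $2N$ forks suffice. The leaves of $\mathcal T_t$ are the vertices $w_j$ with $j\notin\{j_1,\dots,j_{t-1}\}$. Let $g_t$ be the center of the root of $\mathcal T_t$.

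Apart from the edges of the forks and of the filling vertices, $G(M,\sigma)$ has the following edges.

1. The loop at $\bot$; edges to $\bot$ from $z$ and from all $x_i,x'_i$; the edges $w_j\to y_j$; and the switches of all cells.
2. The wiring of $\mathcal T_1,\dots,\mathcal T_{s+1}$.
3. For $1\le t\le s$, edges to $g_t$ from $z$, from all $x'_i$, from all $x_i$ with $i\notin\{i_1,\dots,i_t\}$, and from all $w_j$ with $j\notin\{j_1,\dots,j_t\}$.

The query $(I,J)$ inserts, in a fixed order, edges to $g_{s+1}$ from $z$, from all $x'_i$, from all $x_i$ with $i$ free and $i\notin I$, and from all leaves $w_j$ of $\mathcal T_{s+1}$ with $j\notin J$.

LEMMA 4.2. *These graphs form an encoding with $R$ rounds and loss $6K$ whose updates are insertions.*

*Proof.* Again we check (E1) and (E2).

*Condition (E1).* A witness $(i,j)$ has $i\in I$ and $j\in J$. So every edge inserted by the query belongs to item 3 of $G(M,\sigma\cdot(i,j))$. The edges that are still missing, including the wiring of the next tree, all leave player-1 vertices.

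*The graphs $G(M,\sigma)$.* We show by induction that $g_t$ is lost for $t\le s$. The successors of $x_{i_t}$ are $\bot,g_1,\dots,g_{t-1}$, so $x_{i_t}$ is lost. The player-2 vertex $y_{j_t}$ has an edge to $x_{i_t}$, so it is lost. The successors of $w_{j_t}$ are $y_{j_t},g_1,\dots,g_{t-1}$, so $w_{j_t}$ is lost. As it is a leaf of $\mathcal T_t$, the vertex $g_t$ is lost.

It follows in turn that $z$ and all $x_i,x'_i$ are lost, then all $y_j,y'_j$, then all $w_j$, and then all vertices of forks. Hence the winning set is empty.

*Positive queries.* The graph $G(M,\sigma,I,J)$ is contained in $G(M,\sigma\cdot(i,j))$ for a witness $(i,j)$. So its winning set is empty as well.

*Negative queries.* Let $U$ consist of all centers, prongs and leaves of $\mathcal T_{s+1}$, together with
$$\{z\}\cup\{y_j\mid j\in J\}\cup\{x_i\mid i\text{ free},\ i\notin I\}\cup\{x'_i\mid i\in[N]\}.$$
Every player-1 vertex of $U$ has a successor in $U$. Indeed, a prong has its child, a leaf $w_j$ with $j\in J$ has $y_j$, and all others have $g_{s+1}$.

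Every player-2 vertex of $U$ has all its successors in $U$. This is clear for the centers. A vertex $y_j$ with $j\in J$ has successors $x'_i$, and successors $x_i$ with $M_{ij}=1$. In the latter case $i$ is free because $j$ is free, and $i\notin I$ because the query is negative.

Thus $U$ is closed for player 2 and does not contain $\bot$. So $z$ is winning. ∎

Lemma 3.4 gives $T=\Omega(RN^2/K)=\Omega(N^3/K^2)$.

THEOREM 4.2. *There is a constant $c>0$ such that the following holds for $n\log n\le S\le cn^2$. For every correct randomized incremental algorithm for Büchi games with space $S$, there are a game graph with $n$ vertices and $\Theta(n^2)$ edges and a quiet sequence of player-1 edge insertions on which the algorithm has cost $\Omega(n^5/S^2)$.*

**4.3 Maximal end-components.** An *end-component* is a nonempty set that is closed for player 2 and induces a strongly connected subgraph. A game graph can also be read as a Markov decision process, in which the successor of a vertex of $V_2$ is chosen uniformly at random.

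THEOREM 4.3. *In the same model and for the same range of $S$, maintaining the answer to either of the following questions under player-1 edge insertions has worst-case cost $\Omega(n^5/S^2)$:*
1. *Does the graph have more than one maximal end-component?*
2. *In the Markov decision process, can player 1 visit $B$ infinitely often with probability 1 from $z$?*

*Proof.* The proof of Lemma 3.4 uses the answers of the algorithm only to tell positive queries from negative ones. So it suffices to show that both questions do this for the graphs of Section 4.2.

After a positive query every vertex is lost. An end-component without $\bot$ would let player 1 avoid $\bot$ forever, so $\{\bot\}$ is the only end-component. Moreover, under every strategy the process reaches $\bot$ from $z$ with positive probability.

After a negative query, consider the set $U$ from the proof of Lemma 4.2. A bottom strongly connected component of the subgraph induced by $U$ is an end-component without $\bot$. It lies in a maximal end-component other than $\{\bot\}$. Moreover, from $z$ player 1 can keep the process in $U\subseteq B$ with certainty. ∎

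## 5 Upper Bounds

We first recall the two algorithms of [9] in a common form and note that they need little memory. We then show how additional memory saves probes. The bounds in this section include the initialization and the memory used within an update.

**5.1 Progress measures with $O(n)$ words.** A *progress measure* is a map $\rho:V\to\{0,\dots,n,\top\}$, where $n+1=\top+1=\top$. Each vertex $u$ is either *minimizing* or *maximizing*, and it has a monotone function $\varphi_u$.

- In the decremental problem the vertices of $V_1$ minimize. For $u\notin B$ let $\varphi_u(a)=a+1$. For $u\in B$ let $\varphi_u(\top)=\top$, and $\varphi_u(a)=0$ for $a\ne\top$.
- In the incremental problem the vertices of $V_2$ minimize. For $u\in B$ let $\varphi_u(a)=a+1$, and for $u\notin B$ let $\varphi_u(a)=a$.

Let $\mathsf{Lift}(\rho)(u)$ be the minimum or the maximum, respectively, of $\varphi_u(\rho(v))$ over $v\in\mathsf{Out}(u)$.

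**Fact 2** ([15]; see [9, Theorems 5.1 and 5.3]). The least fixed point $\rho^*$ of $\mathsf{Lift}$ differs from $\top$ exactly at the vertices from which the minimizing player wins.

We say that $v$ *supports* $u$ if $\varphi_u(\rho(v))\le\rho(u)$, whether or not $(u,v)$ is an edge. A minimizing vertex is *unstable* if no successor supports it. A maximizing vertex is *unstable* if some successor does not support it. Start with $\rho=0$. Initially and after each update, *lift* an unstable vertex, that is, raise its value by one, until no vertex is unstable.

An update can only increase the operator $\mathsf{Lift}$, and hence $\rho^*$. If $\rho\le\rho^*$ and $u$ is unstable, then $\rho(u)<\mathsf{Lift}(\rho)(u)\le\rho^*(u)$. So $\rho\le\rho^*$ holds throughout. When no vertex is unstable we have $\mathsf{Lift}(\rho)\le\rho$, and therefore $\rho=\rho^*$. Each vertex is lifted at most $n+1$ times.

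To find the unstable vertices, store for each vertex the number of its supporting successors, and keep the unstable vertices in a queue without repetitions. An update changes at most one counter. A lift of $u$ takes time $O(|\mathsf{In}(u)|+|\mathsf{Out}(u)|)$.

THEOREM 5.1. (ESSENTIALLY [9]) *The decremental and the incremental problem can be solved deterministically with $O(n)$ words of working memory in total time $O(n\cdot m)$, where $m$ counts all edges that are ever present.*

**5.2 Trading memory for probes.** Larsen and Williams [16] save probes to a Boolean matrix by remembering large all-zero regions that have short descriptions; see also [6]. We use this idea with the regions that the lifting process inspects. For this we first need an implementation in which few probes find an edge.

**The base algorithm.** The algorithm uses only probes of the form "is $(u,v)$ an edge?". It stores a uniformly random order $\pi$ of $V$. After every update and every lift it determines the status of all vertices by the rules below. It then lifts the unstable vertex with the smallest number.

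1. A minimizing vertex $u$ has a pointer into $\pi$, which is reset at the start and after each lift of $u$. The pointer skips the vertices that do not support $u$. For each other vertex $v$ it probes $(u,v)$, and it stops at the first edge found. It moves on when this edge is deleted or $v$ ceases to support $u$. If it reaches the end of $\pi$, then $u$ is unstable.
2. For a maximizing vertex $u$, at the start and after each lift of $u$, we probe $(u,v)$ for the vertices $v$ that do not support $u$ until an edge is found. While $u$ is stable, we probe $(u,v)$ whenever $v$ ceases to support $u$, and we check every inserted edge that leaves $u$. Once $u$ is unstable, it makes no probes until it is lifted.

While $\rho(u)$ is fixed, the set of vertices that support $u$ only shrinks. Minimizing vertices gain no edges, and maximizing vertices lose none. Hence these rules determine the status correctly. The algorithm uses $O(n)$ words and makes $O(n^3)$ probes. Call a probe *successful* if it finds an edge.

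LEMMA 5.1. *On every fixed update sequence the base algorithm makes $O(n^2\log n)$ successful probes in expectation.*

*Proof.* The sequence of lifts does not depend on $\pi$. Fix a vertex $u$ and the period during which $\rho(u)$ has a given value. There are $O(n^2)$ such choices. If $u$ is maximizing, it makes at most one successful probe in this period.

If $u$ is minimizing, then its set of supporting successors shrinks in a way that does not depend on $\pi$. The pointer stops only at the member of this set that comes first in $\pi$. List the members in reverse order of leaving the set, breaking ties in a fixed way. The pointer can stop at the $k$-th member only if that member precedes the first $k-1$ in $\pi$, which has probability $1/k$. So the expected number of successful probes in the period is $O(\log n)$. ∎

**Epochs and phases.** Fix an integer $k$ with $1\le k\le n$. An *event* is an update or a successful probe of the base algorithm. We divide the run into *epochs* of $n$ events. The *record* of an epoch consists of the configuration of the base algorithm at its start, its updates, the number of its probes, and the serial numbers of the successful ones. A record takes $O(n)$ words. From it we can replay the epoch, with all probes and their answers, without access to the graph.

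We group the epochs into *phases*. A phase ends with the first epoch by which it has accumulated at least $kn$ updates.

**The algorithm.** We simulate the base algorithm. During a phase we keep the list of its updates, the record of the current epoch so far, and some *stored* records. A probe $(u,v)$ is answered as follows.

1. If $(u,v)$ was updated in this phase, then the answer is known.
2. Otherwise, if the current record or a stored record contains an unsuccessful probe of $(u,v)$, then $(u,v)$ is still not an edge.
3. Otherwise we make a *real* probe to the graph.

At the end of an epoch we store its record if it made at least $n^2/k$ unsuccessful real probes. At the end of a phase we discard the list and all records.

LEMMA 5.2. *The algorithm uses $O(kn)$ words and makes $O(n^3\log n/k)$ real probes in expectation.*

*Proof.* Within one phase, the unsuccessful real probes of the epochs whose records are stored concern distinct pairs. So there are at most $n^2$ of them, and at most $k$ records are stored. A phase contains at most $(k+1)n$ updates. This proves the space bound.

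There are at most $n^2$ updates, and hence at most $n/k+1$ phases. The epochs with stored records therefore make $O(n^3/k)$ unsuccessful real probes in total. Every other completed epoch makes fewer than $n^2/k$, and a last, incomplete epoch makes at most $n^2$. By Lemma 5.1 the expected number of epochs is $O(n\log n)$, and the expected number of successful probes is $O(n^2\log n)$. Adding these contributions gives the claim. ∎

Choosing $k=\Theta(S/(n\log n))$ gives our last theorem.

THEOREM 5.2. *There is a constant $C$ such that, for $Cn\log n\le S\le n^2$, the decremental and the incremental problem have randomized algorithms that use $S$ bits, never err, and make $O(n^4\log^2n/S)$ probes in expectation on every update sequence fixed in advance.*
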